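# Exact Dependence Conditions for the Preservation of Structural Properties in Optimization with Randomly Truncated Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, and Pang (2018) showed that minimization over decisions truncated by independent random variables preserves convexity, submodularity, and $L^\natural$-convexity. We determine exactly which joint distributions preserve each property. Costs are lower semicontinuous, bounded below, and componentwise convex, and the necessity statements assume a finite first moment. Under truncation from above, submodularity and $L^\natural$-convexity are preserved for all costs if and only if the random vector is negatively dependent in the sense of right-tail conditioning. Convexity is preserved for all convex supermodular costs if and only if the opposite condition holds, and for all convex costs if and only if the components are independent. When real decisions are truncated from above and share a common shift, the exact condition for $L^\natural$-convexity is weaker. It admits normal vectors with equal variances and any correlation matrix, and it holds in cases where the known convex transformation is not exact. We apply the results to dual sourcing and to an assembly system with dependent capacities.

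## 1. Introduction

An order is filled only up to the supplier's capacity, and a booking limit is used only up to the demand that arrives. When the decision precedes the uncertainty, each stage of the resulting dynamic program has the form

$$g(x,z)=\inf_u E[f(x,u\wedge(z+\Xi))],\tag{1}$$

where $(x,z)$ is the state, $\Xi$ is a random vector, and $\wedge$ is the componentwise minimum. The objective need not be convex in $u$ even when $f$ is convex. Nevertheless, Chen, Gao, and Pang (2018, Theorem 3) proved that $g$ inherits convexity, submodularity, or $L^\natural$-convexity from $f$ when $\Xi$ has independent components. They left correlated components as an open direction.

Dependence is common, since suppliers share upstream plants and are hit by the same shocks. We ask which distributions of $\Xi$ make each part of their theorem true. The answers depend on how the law of the other components $\Xi_{-i}$ changes with $t$ when we condition on $\{\Xi_i>t\}$.

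### 1.1. Related Literature

Chen et al. (2018) replace each truncated decision by a function of its own random variable. Feng and Shanthikumar (2018) obtain convexity by taking expected deliveries as the decisions. The work closest to ours is Chen and Gao (2019). They treat supermodular costs when $\Xi_{-i}$ given $\Xi_i=t$ is stochastically increasing in $t$, which we call positive regression dependence. We take from them the restriction to increasing functions in the transformed problem and the extra fee on the untruncated decision. Feng, Jia, and Shanthikumar (2019) obtain a concave reformulation of multisourcing under positive dependence. These two papers also consider risk attitudes and other supply functions, respectively, which we do not.

Right-tail monotonicity goes back to Esary and Proschan (1972). It has been used with a single truncated decision by Brumelle et al. (1990) for seat allocation, and by Chi and Wei (2018) for stop-loss insurance with background risk. Cai and Wei (2012) treat several insured risks under regression dependence. Our Lemma 2 uses a device from this insurance literature, comparison with a truncation of the same mean. One step in the proof of Theorem 3 resembles the interval dominance comparison of Quah and Strulovici (2009).

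### 1.2. Our Contribution

The table summarizes the results for problem (1), under Assumption 1 below and finite first moments. In each row, the condition is necessary and sufficient for the property to hold for every cost in the class.

| Class of costs | Property of $g$ | Law of $\Xi_{-i}$ given $\Xi_i>t$, for each $i$ |
|---|---|---|
| convex | convex | constant in $t$ (independence) |
| convex, and supermodular in the decisions | convex | stochastically increasing in $t$ |
| submodular | submodular | stochastically decreasing in $t$ |
| $L^\natural$-convex | $L^\natural$-convex | stochastically decreasing in $t$ |
| $L^\natural$-convex, with $z=(\zeta,\dots,\zeta)$ | $L^\natural$-convex in $(x,\zeta)$ | stochastically decreasing after $t$ is subtracted from each component |

Rows three and four hold for real or integer decisions, and the others for real decisions. The last row takes $f$ jointly lower semicontinuous and bounded below. For the first four rows we also allow truncation from below and minimum order quantities, and for convexity we allow any pattern of substitutes and complements.

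The second row strictly weakens the dependence hypothesis of Chen and Gao (2019). To our knowledge, the converses and the extensions to dependent components in the last three rows are new. The last row allows complementary items with perfectly correlated capacities. The transformation can then have a gap (Appendix B), so its proof uses a different method. The converses concern whole classes of costs, and a particular model may be well behaved under weaker conditions.

Section 2 proves the general results, Sections 3 and 4 give applications, and Section 5 concludes.

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb Z$, monotonicity is weak, $e$ is an all-ones vector, and $r^-=\max(-r,0)$. Costs take values in $\mathbb R\cup\{+\infty\}$. A function on $\mathbb Z$ is convex if its linear interpolation is. A function $f$ is $L^\natural$-convex if

$$f(p)+f(p')\ge f((p+\lambda e)\wedge p')+f(p\vee(p'-\lambda e))\quad\text{for all }p,p'\text{ and }0\le\lambda\in\mathbb F.\tag{2}$$

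We use the following standard facts (Murota 2003; Chen et al. 2018, Section 2.2).

- Property (2) is equivalent to submodularity of $(p,\lambda)\mapsto f(p-\lambda e)$, and this function is then itself $L^\natural$-convex. In particular, (2) holds for a $C^2$ function whose Hessian has nonpositive off-diagonal entries and nonnegative row sums.
- Convex functions of one coordinate, or of the difference of two, are $L^\natural$-convex.
- Sums, expectations, pointwise limits, and partial minimization preserve (2), provided the value $-\infty$ does not occur.

## 2. Transformation and Preservation Under Dependence

Let $\Xi$ take values in $\mathbb F^n$, and fix $\varepsilon\in\{-1,1\}^n$. The $j$th component of $u\diamond y$ is $u_j\wedge y_j$ if $\varepsilon_j=1$ and $u_j\vee y_j$ if $\varepsilon_j=-1$. Write $u'\trianglelefteq u$ if $\varepsilon_ju_j'\le\varepsilon_ju_j$ for all $j$. Given minimum order quantities $\ell_j\in\mathbb F\cup\{-\infty\}$, let

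$$\mathcal U(z)=\{u\in\mathbb F^n:\varepsilon_j(u_j-z_j)\ge\ell_j\text{ for all }j\}.$$

With state $\theta=(x,z)\in\mathbb F^m\times\mathbb F^n$, we study

$$g(\theta)=\inf_{u\in\mathcal U(z)}\{h(\theta,u)+F(\theta,u)\},\qquad F(\theta,u)=E[f(\theta,u\diamond(z+\Xi))].\tag{3}$$

The following assumption is in force throughout.

**Assumption 1.** *For each $\theta$, the function $f(\theta,\cdot)$ is lower semicontinuous, bounded below, and componentwise convex. The function $h(\theta,\cdot)$ is increasing with respect to $\trianglelefteq$ and bounded below on $\mathcal U(z)$.*

Constraints enter through infinite values of $f$ or $h$. The constrained problem of Chen et al. (2018), under their Assumption 2, is the case $h=0$ and $\ell_j=-\infty$, with the indicator of their set $\mathcal A^\Xi$ added to $f$. Here the sections of that set are taken to be closed, so that lower semicontinuity is retained.

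We work with the monotone envelope

$$G(\theta,u)=\inf\{F(\theta,u'):u'\in\mathcal U(z),\ u'\trianglelefteq u\}.$$

Since $h$ is increasing,

$$g(\theta)=\inf_{u\in\mathbb F^n}\{h(\theta,u)+G(\theta,u)\}.\tag{4}$$

### 2.1. Transformation

A *sign pattern* is a symmetric array $\sigma_{ij}\in\{-1,0,1\}$, $i\ne j$. For $y,y'\in\mathbb R^{n-1}$, write $y\preceq_i y'$ if $y_j'-y_j\in\sigma_{ij}\mathbb R_+$ for all $j\ne i$. When $\theta$ and $i$ are fixed, $f(r,y)$ denotes $f(\theta,w)$ at $w_i=r$ and $w_{-i}=y$.

**Definition 1.** The cost $f$ *has pattern $\sigma$* if, for all $\theta$ and $i$,

$$f(r',y)+f(r,y')\le f(r,y)+f(r',y')\quad\text{whenever }r<r'\text{ and }y\preceq_i y'.\tag{5}$$

The vector $\Xi$ is *$\sigma$-tail monotone* if, for every $i$ and every bounded Borel $\preceq_i$-increasing function $\varphi$,

$$t\mapsto\varepsilon_iE[\varphi(\Xi_{-i})\mid\varepsilon_i\Xi_i>t]$$

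is increasing on $\{t\ge\ell_i:P(\varepsilon_i\Xi_i>t)>0\}$. We say *positively* tail monotone when $\sigma\equiv1$ and *negatively* tail monotone when $\sigma\equiv-1$.

For smooth $f$, condition (5) says that $\sigma_{ij}\partial_i\partial_jf\ge0$. Supermodular costs have pattern $1$, submodular costs have pattern $-1$, and every cost has pattern $0$. The next two results are proved in Appendix A.

**Proposition 1.**

*(a) If $\Xi_{-i}$ given $\Xi_i=t$ is stochastically $\preceq_i$-increasing in $t$ for each $i$, then $\Xi$ is $\sigma$-tail monotone. In particular, independent vectors are $\sigma$-tail monotone for every $\sigma$. Multinomial vectors and normal vectors with nonpositive correlations are negatively tail monotone.*

*(b) (Shared bottlenecks.) Let $\varepsilon=e$ and $\Xi_j=\min_{k\in A_j}Y_k$, where the $A_j$ are finite nonempty sets and the $Y_k$ are independent with arbitrary laws. Then $\Xi$ is positively tail monotone.*

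*(c) (Correlated disruptions.) Let $\varepsilon=e$, $\ell=0$, and $\Xi_j=B_jK_j$. Suppose $B\in\{0,1\}^n$ has any law, and the $K_j\ge0$ are independent of each other and of $B$. Then $\Xi$ is $\sigma$-tail monotone for every $\sigma$.*

Call $\varphi$ *regular* if it is smooth and there is an $N$ such that, for each $j$, $\partial_j\varphi(y)=0$ whenever $|y_j|\ge N$. A regular function and all its derivatives are bounded.

**Lemma 1.** *Let $P_1,P_2$ be probability measures on $\mathbb R^{n-1}$ with $\int\varphi\,dP_1\le\int\varphi\,dP_2$ for all regular $\preceq_i$-increasing $\varphi$. Then the inequality holds for every bounded Borel function that is defined and $\preceq_i$-increasing on a Borel set of full measure under both laws.*

Let $\mathcal V(z,u)$ be the set of maps $v(\xi)=(v_1(\xi_1),\dots,v_n(\xi_n))$ such that each $v_j:\mathbb F\to\mathbb F$ is increasing and, for some $a\in\mathcal U(0)$,

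$$z+a\diamond\xi\ \trianglelefteq\ v(\xi)\ \trianglelefteq\ u\diamond(z+\xi)\quad\text{for all }\xi\in\mathbb F^n.\tag{6}$$

**Lemma 2.** *Let $\varepsilon=e$ and $z=0$. Suppose $f$ has pattern $\sigma$ and $\Xi$ is $\sigma$-tail monotone. For each $v\in\mathcal V(0,u)$ and each $i$, there is $q\in\mathbb F$ with $\ell_i\le q\le u_i$ such that replacing $v_i(t)$ by $q\wedge t$ does not increase $E[f(\theta,v(\Xi))]$.*

**Proof.** We may assume that the expected cost is finite. Put $X=\Xi_i$ and $W=v_{-i}(\Xi_{-i})$. By (6), the continuous function $q\mapsto E[v_i(X)-q\wedge X]$ is nonnegative at $a_i$ and nonpositive at $u_i$. Choose a real zero $q\in[a_i,u_i]$, and let $d(t)=v_i(t)-q\wedge t$. Then $d$ is bounded and $E[d(X)]=0$. Moreover, $d$ is zero for $t\le a_i$, nonpositive for $t\le q$, and increasing for $t>q$.

We first remove infinite slopes. For $\kappa>0$, define

$$f_\kappa(r,y)=\inf_{c\in\mathbb F}\{f(c,y)+\kappa|r-c|\}.$$

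By Assumption 1, $f_\kappa$ is lower semicontinuous and $f_\kappa\uparrow f$ as $\kappa\to\infty$. On the Borel set $D=\{y:f_\kappa(0,y)<\infty\}$, it is convex and $\kappa$-Lipschitz in $r$. We have $W\in D$ almost surely.

The function $f_\kappa$ also satisfies (5). To see this, take $r<r'$, $y\preceq_i y'$, and any $c,c'\in\mathbb F$. Then

$$f_\kappa(r',y)+f_\kappa(r,y')\le f(c,y)+\kappa|r-c|+f(c',y')+\kappa|r'-c'|.$$

If $c<c'$, this follows by using $c'$ in the first infimum and $c$ in the second, and applying (5). If $c\ge c'$, use $c$ in the first and $c'$ in the second, together with $|r'-c|+|r-c'|\le|r-c|+|r'-c'|$. Minimizing over $c,c'$ gives (5) for $f_\kappa$.

If $\mathbb F=\mathbb Z$, interpolate $f_\kappa$ linearly in $r$. Let $s(y)$ be the right derivative of $f_\kappa(\cdot,y)$ at $q$. It is bounded, Borel, and $\preceq_i$-increasing on $D$. For $y\in D$,

$$f_\kappa(v_i(t),y)-f_\kappa(q\wedge t,y)\ge s(y)d(t).\tag{7}$$

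For $t\ge q$, this is the subgradient inequality. For $t<q$, it holds because $v_i(t)\le t$ and the slopes to the left of $q$ are at most $s(y)$.

Let $S=s(W)$. We claim that $E[S\,d(X)]\ge0$. If $P(X>q)=0$, then $d(X)$ is nonpositive with mean zero, so it vanishes almost surely. Suppose $P(X>q)>0$. Since the $v_j$ are increasing, Lemma 1 shows that $\mu(t)=E[S\mid X>t]$ is increasing for $t\ge a_i$ wherever it is defined. Consider the signed measure

$$\nu(A)=E[(S-\mu(q))\mathbf 1\{X\in A\}],\qquad \nu((t,\infty))=P(X>t)(\mu(t)-\mu(q)).$$

On $[a_i,q]$, the function $t\mapsto-\nu((t,\infty))$ is a product of two nonnegative decreasing functions, so it is decreasing. Hence $\nu$ is a nonpositive measure on $(a_i,q]$, and $\int_{(-\infty,q]}d(t)\,\nu(dt)\ge0$. On $(q,\infty)$, the measure $\nu$ has total mass zero and gives nonnegative mass to every upper half-line. Since $d$ is increasing there, $\int_{(q,\infty)}d(t)\,\nu(dt)\ge0$. The two integrals sum to $E[S\,d(X)]$, which proves the claim.

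Taking expectations in (7) gives

$$E[f_\kappa(q\wedge X,W)]\le E[f(\theta,v(\Xi))].$$

For $\mathbb F=\mathbb R$, monotone convergence in $\kappa$ completes the proof. For $\mathbb F=\mathbb Z$, the left side is a convex combination of its values at $\lfloor q\rfloor$ and $\lceil q\rceil$, with weights independent of $\kappa$. After passing to the limit, one of these two integers has the required property. ∎

**Theorem 1 (Equivalent Transformation).** *If $f$ has pattern $\sigma$ and $\Xi$ is $\sigma$-tail monotone, then*

$$G(\theta,u)=\inf_{v\in\mathcal V(z,u)}E[f(\theta,v(\Xi))].\tag{8}$$

**Proof.** If $u'\in\mathcal U(z)$ and $u'\trianglelefteq u$, then $v(\xi)=u'\diamond(z+\xi)$ satisfies (6) with $a=u'-z$. So the right side of (8) is at most the left.

For the reverse inequality, fix $\theta$ and change variables by $w_j\mapsto\varepsilon_j(w_j-z_j)$ and $\Xi_j\mapsto\varepsilon_j\Xi_j$. Both hypotheses then hold with the pattern $\varepsilon_i\varepsilon_j\sigma_{ij}$, so we may take $\varepsilon=e$ and $z=0$. Given $v\in\mathcal V(0,u)$, apply Lemma 2 for $i=1,\dots,n$ in turn. Each intermediate map remains in $\mathcal V(0,u)$. The last one is $\xi\mapsto u'\wedge\xi$ with $\ell\le u'\le u$, and it costs no more than $v$. ∎

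### 2.2. Preservation of Structural Properties

Convexity, submodularity, and $L^\natural$-convexity below are joint in all arguments.

**Theorem 2 (Preservation).**

*(a) Let $\mathbb F=\mathbb R$ and let $\Xi$ be $\sigma$-tail monotone. If $f$ and $h$ are convex and $f$ has pattern $\sigma$, then $G$ and $g$ are convex.*

*(b) Let $\Xi$ be negatively tail monotone. If $f$ and $h$ are submodular, then so are $G$ and $g$.*

*(c) Let $\Xi$ be negatively tail monotone. If $f$ and $h$ are $L^\natural$-convex, then so are $G$ and $g$.*

**Proof.** Theorem 1 applies in each case. Any two triples $(\theta,u,v)$ with $v\in\mathcal V(z,u)$ satisfy (6) with a common $a$, obtained by taking the $\trianglelefteq$-smaller value in each coordinate. For fixed $a$, every constraint, including monotonicity of $v_j$, bounds the difference of two of the variables $z_j,u_j,v_j(t)$ by a constant. The set of feasible triples is therefore closed under $\wedge$, $\vee$, and the addition of a common constant to all variables. It is convex when $\mathbb F=\mathbb R$.

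For each $\xi$, the map $(\theta,u,v)\mapsto f(\theta,v(\xi))$ satisfies the inequality defining the property in question. Taking expectations, and then infima over the two choices of $v$, gives that inequality for $G$. The same minimization argument applied to (4) gives it for $g$. ∎

Optimal decisions are monotone under a natural tie-breaking rule. Let $\mathcal U^*(\theta)$ consist of the optimal solutions of (3) that have the smallest value of $\sum_j\varepsilon_ju_j$. Write $A\sqsubseteq A'$ if $a\wedge a'\in A$ and $a\vee a'\in A'$ for all $a\in A$ and $a'\in A'$.

**Corollary 1.** *Suppose $h+G$ is $L^\natural$-convex and the infimum defining $G$ is attained when finite. If $g(\theta)$ and $g(\theta')$ are finite and $\theta'\le\theta+\lambda e$ with $0\le\lambda\in\mathbb F$, then $\mathcal U^*(\theta')\sqsubseteq\mathcal U^*(\theta)+\lambda e$.*

**Proof.** Let $\mathcal S(\theta)$ be the solution set of (4). It contains the solutions of (3), and each of its points lies $\trianglelefteq$-above one of them. Hence $\mathcal U^*(\theta)$ is the set of minimizers of $\sum_j\varepsilon_ju_j$ over $\mathcal S(\theta)$. For $u\in\mathcal U^*(\theta)$ and $u'\in\mathcal U^*(\theta')$, inequality (2) gives $(u+\lambda e)\wedge u'\in\mathcal S(\theta')$ and $u\vee(u'-\lambda e)\in\mathcal S(\theta)$. These two vectors sum to $u+u'$, so they lie in $\mathcal U^*(\theta')$ and $\mathcal U^*(\theta)$, respectively. ∎

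### 2.3. Common Shifts and Positive Dependence

Theorem 2 lets every $z_j$ vary separately. In some models, several orders are added to the same stock. Partition $\{1,\dots,n\}$ into groups, set $z_j=\zeta_B$ for all $j$ in group $B$, and take $\theta=(x,\zeta)$ as the state. Let $e^i\in\mathbb R^{n-1}$ be the indicator vector of the other members of the group containing $i$. Consider the following condition.

**(R)** *For every $i$, the law of $\Xi_{-i}-te^i$ given $\Xi_i>t$ is stochastically decreasing in $t$ on $\{t:P(\Xi_i>t)>0\}$.*

Thus capacities in the same group may rise with $t$, but no faster than $t$ does. The next proposition is proved in Appendix A.

**Proposition 2.** *Condition (R) holds in each of the following cases.*

*(a) There is one group and $\Xi_j=Y_0+Y_j$, where $Y_0,\dots,Y_n$ are independent and $Y_0$ has a log-concave density.*

*(b) The vector $\Xi$ is normal with positive variances. For $i\ne j$, $\operatorname{Cov}(\Xi_i,\Xi_j)\le\operatorname{Var}(\Xi_i)$ within groups, and $\operatorname{Cov}(\Xi_i,\Xi_j)\le0$ across groups.*

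With one group and equal variances, part (b) allows every correlation matrix.

**Theorem 3 (Preservation with Common Shifts).** *Let $\mathbb F=\mathbb R$ and $\varepsilon=e$, and let $\ell_j=-\infty$ and $E[\Xi_j^-]<\infty$ for all $j$. Suppose (R) holds, $f$ and $h$ are $L^\natural$-convex, and $f$ is jointly lower semicontinuous and bounded below. Then $G$ is $L^\natural$-convex in $(x,\zeta,u)$, and $g$ is $L^\natural$-convex in $(x,\zeta)$.*

**Proof.** By (4), it suffices to treat $G$. In Steps 1 and 2, assume also that $f$ is smooth and Lipschitz, with $f\ge\rho\|w\|_1-c$ for some $\rho>0$ and some constant $c$.

*Step 1: Conditional marginal costs.* Define $\hat f(x_0,\theta,w)=f(\theta-x_0e,w-x_0e)$. This function is submodular. It is also *invariant*, meaning that it is unchanged when a common constant is added to all its arguments. Let $p=(x_0,\theta,\bar u)$, where $\bar u\in\mathbb R^n$, and put

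$$\hat F(p,u)=E[\hat f(x_0,\theta,u\wedge(z+\Xi))],\qquad \pi_i(p,r)=P(z_i+\Xi_i>r).$$

Where $\pi_i(p,u_i)>0$, define

$$H_i(p,u)=E[\partial_{w_i}\hat f(x_0,\theta,u\wedge(z+\Xi))\mid z_i+\Xi_i>u_i].$$

If $u_i-z_i$ is not an atom of $\Xi_i$, then $\partial\hat F/\partial u_i=\pi_iH_i$, read as zero when $\pi_i=0$.

The function $H_i$ is invariant, and it is decreasing in every argument other than $u_i$. Indeed, $w_i=u_i$ on the conditioning event, and $\partial_{w_i}\hat f$ is decreasing in its other arguments. This settles every variable except the shift of the group containing $i$. For that shift, put $t=u_i-z_i$. Then $z_{-i}+\Xi_{-i}$ equals $\Xi_{-i}-te^i$ plus a vector that does not depend on the shift. Raising the shift lowers $t$. By (R), this raises the conditional law of $z_{-i}+\Xi_{-i}$ stochastically, so $H_i$ again decreases.

*Step 2: Eliminating one decision at a time.* For $0\le i\le n$ and $y\in\mathbb R^{n-i}$, let

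$$\Phi_i(p,y)=\inf\{\hat F(p,u):u_j\le\bar u_j\text{ for }j\le i,\ (u_{i+1},\dots,u_n)=y\}.$$

We prove two statements by induction on $i$.

- (A) The infimum is attained at a point $U^i(p,y)$, where the map $U^i$ is increasing and $U^i(p+\lambda e,y+\lambda e)=U^i(p,y)+\lambda e$.
- (B) For each $y$, the function $\Phi_i(\cdot,y)$ is submodular.

For $i=0$, (A) is trivial. Statement (B) holds because each $u_j\wedge(z_j+\xi_j)$ is an increasing function of a single coordinate of $p$.

Assume both statements for $i-1$. Write

$$\Phi(p,r,y)=\Phi_{i-1}(p,(r,y)),\qquad H(p,r,y)=H_i(p,U^{i-1}(p,(r,y))).$$

By (A) and Step 1, $H$ is invariant and decreasing in $(p,y)$. It is therefore increasing in $r$ on its domain, since for $\lambda\ge0$,

$$H(p,r+\lambda,y)=H(p-\lambda e,r,y-\lambda e)\ge H(p,r,y).$$

The function $\Phi$ is Lipschitz in $r$. Starting from $U^{i-1}(p,(r,y))$ and varying only $u_i$ in $\hat F$ gives a function that lies above $\Phi(p,\cdot,y)$ and touches it at $r$. For almost every $r$, both are differentiable at $r$, so

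$$\partial_r\Phi(p,r,y)=\pi_i(p,r)H(p,r,y).\tag{9}$$

Define

$$r^*(p,y)=\sup\{r\le\bar u_i:\pi_i(p,r)>0,\ H(p,r,y)\le0\}.$$

This set is nonempty by (9), because $\Phi\to\infty$ as $r\to-\infty$. It is a lower half-line, it grows with $(p,y)$, and it shifts by $\lambda$ when $(p,y)$ shifts by $\lambda e$. By (9), $r^*$ minimizes $\Phi$ over $r\le\bar u_i$. Thus $U^i(p,y)=U^{i-1}(p,(r^*(p,y),y))$ satisfies (A).

For (B), fix $y$ and omit it from the notation. Take $p,p'$, labeled so that $a=r^*(p)\ge a'=r^*(p')$. For $a'<r<a$,

$$\pi_i(p\vee p',r)\ge\pi_i(p,r)>0,\qquad H(p\vee p',r)\le H(p,r)\le0.$$

Integrating (9) gives

$$\Phi(p\vee p',a)-\Phi(p\vee p',a')\le\Phi(p,a)-\Phi(p,a').$$

Adding the submodularity inequality for $\Phi(\cdot,a')$ yields

$$\Phi(p\vee p',a)+\Phi(p\wedge p',a')\le\Phi(p,a)+\Phi(p',a').$$

Since $a\le\bar u_i\vee\bar u_i'$ and $a'\le\bar u_i\wedge\bar u_i'$, statement (B) follows.

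At $i=n$, the function $\Phi_n(p)=G(\theta-x_0e,\bar u-x_0e)$ is submodular. Hence $G$ is $L^\natural$-convex.

*Step 3: General costs.* We may assume $f\ge0$ and $f\not\equiv\infty$. For $\kappa,\rho>0$, define

$$f_{\kappa,\rho}(\theta,w)=\inf_{\theta',w'}\{f(\theta',w')+\kappa\|(\theta,w)-(\theta',w')\|_1\}+\rho\|w\|_1.$$

This function is $L^\natural$-convex and Lipschitz. Its mollifications satisfy the assumptions of Steps 1 and 2 and converge to it uniformly. Its envelope $G_{\kappa,\rho}$ is therefore $L^\natural$-convex.

As $\kappa\to\infty$, the corresponding objectives increase to $F(\theta,u)+\rho E\|u\wedge(z+\Xi)\|_1$. They are continuous in $u$ and at least $\rho\sum_ju_j^-$, so their sublevel sets in $\{u\le\bar u\}$ are compact and nested. Hence $G_{\kappa,\rho}$ increases to the envelope $G_\rho$ of the limit. Finally, $G_\rho\downarrow G$ as $\rho\downarrow0$, because $E\|u\wedge(z+\Xi)\|_1<\infty$ for each $u$. Both limits preserve (2). ∎

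### 2.4. Necessity of the Dependence Conditions

The next lemma turns a test function into a cost whose value function is explicit. It is proved in Appendix A.

**Lemma 3.** *Suppose $E[(\varepsilon_j\Xi_j)^-]<\infty$ for all $j$. Let $\varepsilon_i=1$, and let $\varphi$ be regular and $\preceq_i$-increasing. Let $\delta>0$ and $0<\eta\in\mathbb F$, and let $Z\subset\mathbb F^n$ be a finite set of shifts with $z_i+\ell_i\le0$.*

*There is a convex Lipschitz cost $f(x,w)$ on $\mathbb R\times\mathbb R^n$ that has pattern $\sigma$, is bounded below, and tends to infinity with $\|w\|$, with the following property. For $h=0$, $z\in Z$, and $x\in[0,\eta]\cap\mathbb F$,*

$$g(x,z)-g(0,z)=\min_{r\in[0,x]\cap\mathbb F}J_z(r),\tag{10}$$

*where*

$$J_z(r)=\int_0^rE\big[\big(\varphi(z_{-i}+\Xi_{-i})+\delta(\tau-\eta/2)\big)\mathbf 1\{z_i+\Xi_i>\tau\}\big]\,d\tau.$$

*If $\sigma\equiv-1$ and $\delta\ge\sup\|\nabla\varphi\|_1$, then $f$ can also be taken $L^\natural$-convex.*

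**Theorem 4 (Necessity).** *Suppose $E[(\varepsilon_j\Xi_j)^-]<\infty$ for all $j$.*

*(a) If $\mathbb F=\mathbb R$ and $\Xi$ is not $\sigma$-tail monotone, then $g$ is not convex for some convex $f$ with pattern $\sigma$.*

*(b) If $\Xi$ is not negatively tail monotone, then $g$ is not submodular for some $L^\natural$-convex $f$.*

*(c) In the setting of Theorem 3, if (R) fails, then $g$ is not submodular in $(x,\zeta)$ for some $L^\natural$-convex $f$.*

*In each case, one can take $h=0$, a scalar $x$, and $f$ as in Lemma 3.*

**Proof.** Let $i$ be an index at which the condition fails. Negating all variables exchanges $\wedge$ and $\vee$ and preserves the properties involved, so we may assume $\varepsilon_i=1$.

(a) By Lemma 1, there are a regular $\preceq_i$-increasing $\varphi$ and numbers $\ell_i\le s<t$ such that $\mu(r)=E[\varphi(\Xi_{-i})\mid\Xi_i>r]$ satisfies $\mu(s)>\mu(t)$. By right continuity, choose $t'>t$ and $\Delta>0$ with $P(\Xi_i>t')>0$ and $\mu\le\mu(s)-\Delta$ on $[t,t']$.

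Let $\mu^*=\sup_{[s,t]}\mu$. Given $\gamma\in(0,\Delta)$, pick $a\in[s,t]$ with $\mu(a)>\mu^*-\gamma$, and subtract $\mu^*-\gamma$ from $\varphi$. The new function $\mu$ satisfies $\mu(a)>0$ and

$$\int_a^{t'}P(\Xi_i>r)\mu(r)\,dr\le\gamma(t-s)-(\Delta-\gamma)(t'-t)P(\Xi_i>t').$$

Choose $\gamma$ so that the right side is negative. Apply Lemma 3 with $z_i=-a$, $z_{-i}=0$, and $\eta=t'-a$. For small $\delta$, we have $J_z(\eta)<0$, while $J_z\ge0$ on a right neighborhood of zero. By (10), $g(\cdot,z)$ is constant on that neighborhood and strictly smaller at $\eta$. It is therefore not convex.

(b) and (c) Let $z^r$ be $-r$ times the $i$th unit vector in case (b), and $-r$ times the indicator vector of the group containing $i$ in case (c). By Lemma 1, after subtracting a constant from the test function, there are $\ell_i\le s<t$ in $\mathbb F$ and a regular decreasing $\varphi$ with

$$E[\varphi(z^s_{-i}+\Xi_{-i})\mid\Xi_i>s]>0>E[\varphi(z^t_{-i}+\Xi_{-i})\mid\Xi_i>t].$$

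Apply Lemma 3 with $Z=\{z^s,z^t\}$ and $\delta=1+\sup\|\nabla\varphi\|_1$. If $\mathbb F=\mathbb R$, take $\eta$ so small that on $[0,\eta]$ the integrand of $J_{z^s}$ is positive and that of $J_{z^t}$ is negative. If $\mathbb F=\mathbb Z$, take $\eta=1$. The term in $\delta$ then integrates to zero, so $J_{z^s}(1)>0>J_{z^t}(1)$. In both cases, (10) gives

$$g(\eta,z^s)-g(0,z^s)=0>g(\eta,z^t)-g(0,z^t).$$

Since $z^s\ge z^t$, this violates submodularity. ∎

**Corollary 2.** *Let $\mathbb F=\mathbb R$, and let $\ell_j=-\infty$ and $E[(\varepsilon_j\Xi_j)^-]<\infty$ for all $j$. Then $g$ is convex for all convex $f$ and $h$ if and only if the components of $\Xi$ are independent.*

**Proof.** By Theorems 2(a) and 4(a), the exact condition is $0$-tail monotonicity, and independence implies it. Conversely, applying it to $\varphi$ and $-\varphi$ shows that $E[\varphi(\Xi_{-i})\mid\varepsilon_i\Xi_i>t]$ is constant in $t$ for every bounded Borel $\varphi$. Letting $t\to-\infty$ shows that each $\Xi_i$ is independent of $\Xi_{-i}$. ∎

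## 3. Dual Sourcing with Dependent Capacities

Consider the model of Chen et al. (2018, Section 3). A regular and an expedited supplier have capacities $K_R,K_E\ge0$, unit costs $c_R,c_E\ge0$, and lead times that differ by $k\ge1$. The state $s\in\mathbb R^k$ lists cumulative pipeline inventories. Periods are independent. The demand $D_t$ has finite mean and is independent of the capacities. With $V_{T+1}=0$ and discount factor $\alpha\in(0,1]$,

$$V_t(s)=\inf_{u_1\ge s_k,\ u_2\le0}E[\Gamma_t(s,u_1\wedge(s_k+K_R),u_2\vee(-K_E))],$$

$$\Gamma_t(s,w)=c_R(w_1-s_k)-c_Ew_2+B_t(s_1-w_2)+\alpha E[V_{t+1}((s_2,\dots,s_k,w_1)-(D_t+w_2)e)].$$

The expected holding and backlog cost $B_t$ is nonnegative, convex, and Lipschitz. We drop the assumption that the two capacities are independent.

**Theorem 5.** *Suppose that, in each period, $K_E$ given $K_R>r$ and $K_R$ given $K_E>r$ are stochastically increasing in $r\ge0$. Then every $V_t$ is convex and $L^\natural$-convex.*

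**Proof.** Never ordering shows that $0\le V_t(s)\le C(1+\|s\|)$ for some $C$. If $V_{t+1}$ has the two properties, then $\Gamma_t$ is finite, convex, and $L^\natural$-convex. Let $f$ be $\Gamma_t$ plus the indicator of $\{w_1\ge s_k,\ w_2\le0\}$, so that $f$ is nonnegative and lower semicontinuous. Take $\Xi=(K_R,-K_E)$, $\varepsilon=(1,-1)$, $\ell=0$, $h=0$, $x=(s_1,\dots,s_{k-1})$, and $z=(s_k,z_2)$. The hypothesis says exactly that $\Xi$ is negatively tail monotone. Apply Theorem 2(a) and (c), and then fix $z_2=0$, which preserves both properties. ∎

By Proposition 1(b), the theorem covers $K_R=Y_0\wedge Y_R$ and $K_E=Y_0\wedge Y_E$ for independent nonnegative $Y_0,Y_R,Y_E$ with arbitrary distributions.

## 4. Assembly with a Common Capacity Shock

A firm makes a storable product from one unit of each of $n$ perishable components. Its net finished inventory is $\zeta$. It orders $u_j-\zeta$ units of component $j$, receives at most $K_j\ge0$, and pays $c_j\ge0$ per unit received. It then assembles enough to bring finished inventory to $y$. The remaining units of component $j$ serve that period's spare-parts demand, at an expected cost given by a finite nonnegative convex function $C_j$. With the other conventions of Section 3,

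$$V_t(\zeta)=\inf_{u\ge\zeta e}E[\Gamma_t(\zeta,u\wedge(\zeta e+K))],$$

$$\Gamma_t(\zeta,w)=\sum_jc_j(w_j-\zeta)+\min_{\zeta\le y\le\min_jw_j}\Big\{\sum_jC_j(w_j-y)+B_t(y)+\alpha E[V_{t+1}(y-D_t)]\Big\}.$$

**Theorem 6.** *If $K$ satisfies (R) with one group in each period, then every $V_t$ is convex.*

**Proof.** As before, $V_t$ is nonnegative with at most linear growth. If $V_{t+1}$ is convex, then $\Gamma_t$ is nonnegative and $L^\natural$-convex. It is continuous on the closed set $\{w\ge\zeta e\}$ and infinite elsewhere, so the constraint $u\ge\zeta e$ is implicit in the cost. By Theorem 3, $V_t$ is $L^\natural$-convex and hence midpoint convex. Being locally bounded, it is convex. ∎

By Proposition 2(a), this covers capacities that are the sum of a common log-concave term and independent supplier-specific terms with arbitrary laws.

## 5. Conclusion

Under a first-moment condition, we have identified the exact range of distributions for each part of the preservation theorem of Chen et al. (2018). Without minimum orders, independence cannot be relaxed for general convex costs. For submodular and $L^\natural$-convex costs, negative tail monotonicity replaces it, and common shifts allow $L^\natural$-convexity to survive strong positive dependence. We have not addressed whether Theorem 3 extends to integer decisions or to truncation in both directions.

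## Appendix A. Proofs

**Proof of Proposition 1.** (a) The average of an increasing function of $\Xi_i$ over $\{\Xi_i>t\}$, or over $\{\Xi_i<t\}$, is increasing in $t$. Apply this to $E[\varphi(\Xi_{-i})\mid\Xi_i]$. For a multinomial vector, raising $\Xi_i$ reduces the number of trials left for the other cells. For a normal vector with nonpositive correlations, it lowers the conditional mean and leaves the conditional covariance unchanged.

(b) Conditioning on $\Xi_i>t$ keeps the $Y_k$ independent and replaces the law of each $Y_k$, $k\in A_i$, by its law given $Y_k>t$. These laws increase stochastically in $t$, and $\Xi_{-i}$ is an increasing function of $Y$.

(c) For $t\ge0$, the law of $\Xi_{-i}$ given $\Xi_i>t$ is its law given $B_i=1$. ∎

**Proof of Lemma 1.** Let $C=\{y:0\preceq_i y\}$ and let $K$ be compact. The functions $(1-k\operatorname{dist}(y,K+C))^+$ are continuous and $\preceq_i$-increasing. As $k\to\infty$, they converge to the $0$–$1$ indicator of the closed set $K+C$. Clipping each coordinate to a large interval and then mollifying approximates each of them, boundedly and pointwise, by regular increasing functions. Hence $P_1(K+C)\le P_2(K+C)$.

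Now let $\varphi$ be increasing on a Borel set $D$ of full measure, and put $A=\{y\in D:\varphi(y)>r\}$. For compact $K\subset A$, we have $(K+C)\cap D\subset A$, so $P_1(K)\le P_2(A)$. Inner regularity gives $P_1(A)\le P_2(A)$. Integrating over $r$ completes the proof. ∎

**Proof of Proposition 2.** (a) Let $p_0$ be the density of $Y_0$. Given $\Xi_i>t$, the variable $Y_0-t$ has density proportional to $p_0(y+t)P(Y_i>-y)$. By log-concavity, this family decreases in $t$ in the likelihood ratio order, and hence stochastically. Condition (R) follows because $\Xi_j-t=(Y_0-t)+Y_j$ and the variables $Y_j$, $j\ne0,i$, are independent of $(Y_0,Y_i)$.

(b) Write $\Xi_{-i}=\beta\Xi_i+Y$, where $Y$ is independent of $\Xi_i$ and $\beta_j=\operatorname{Cov}(\Xi_i,\Xi_j)/\operatorname{Var}(\Xi_i)$. Let $X_t$ have the law of $\Xi_i$ given $\Xi_i>t$, coupled across $t$ by quantiles. Then $X_t$ increases in $t$, and $X_t-t$ decreases in $t$ by the argument in (a) with $Y_i=0$. Thus $\beta_jX_t-t$ decreases when $\beta_j\le1$, and $\beta_jX_t$ decreases when $\beta_j\le0$. ∎

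**Proof of Lemma 3.** Choose an integer $N\ge\eta+1$ that works in the definition of regularity for $\varphi$ and satisfies $N-\varepsilon_jz_j\ge\ell_j$ for all $j$ and all $z\in Z$. Choose three functions on $\mathbb R$:

- $\psi$ is smooth, $0\le\psi'\le1$, $\psi(r)=r$ on $[0,\eta]$, and $\psi'=0$ outside $[-N,N]$;
- $\Psi$ vanishes on $[0,\eta]$ and has $\Psi''=\|\varphi\|_\infty|\psi''|$;
- $Q$ is smooth, convex, and Lipschitz, with $Q(r)=r^2/2$ on $[-2N,2N]$.

Define the Lipschitz $C^2$ function

$$b(w)=\psi(w_i)\varphi(w_{-i})+\Psi(w_i)+\delta\Big(Q(w_i)-\frac{\eta w_i}2\Big)+M\sum_{j\ne i}Q(w_j)+M\sum_{\substack{j<k\\ j,k\ne i}}Q(w_j+\sigma_{jk}w_k).$$

Let $A$ be the Hessian of the first two terms. It is bounded, $A_{ii}\ge0$, and $\sigma_{ij}A_{ij}\ge0$. Each entry $A_{jk}$ with $(j,k)\ne(i,i)$ vanishes unless $|w_j|,|w_k|\le N$. The last sum therefore ensures that $\sigma_{jk}\partial_j\partial_kb\ge0$ for all $j\ne k$ when $M$ is large.

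For convexity, put $I=\{j\ne i:|w_j|\le N\}$ and $\chi=\mathbf 1\{|w_i|\le N\}$. There is a constant $c$, independent of $M$ and $w$, such that for all $d\in\mathbb R^n$,

$$d^{T}\nabla^2b\,d\ge\delta\chi d_i^2-c\chi|d_i|\,\|d_I\|+(M-c)\|d_I\|^2.$$

This is nonnegative for $M\ge c+c^2/(4\delta)$.

Suppose $\sigma\equiv-1$ and $\delta\ge\sup\|\nabla\varphi\|_1$. Row $i$ of $\nabla^2b$ has sum at least $\chi(\delta-\|\nabla\varphi\|_1)\ge0$. Row $j\ne i$ has sum $\sum_kA_{jk}+MQ''(w_j)$, which is nonnegative for large $M$. Hence $b$ is $L^\natural$-convex.

Take $L>\max_j\sup|\partial_jb|$ and set

$$f(x,w)=b(w)+L\Big[(w_i-x)^++\operatorname{dist}(w_i,[0,\eta])+\sum_{j\ne i}|w_j-\varepsilon_jN|\Big].$$

This function has the stated structural and growth properties. For $\mathbb F=\mathbb Z$, use its restriction to the integer points. All expected costs are finite by the moment assumption.

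For $j\ne i$, the cost decreases in $w_j$ up to $\varepsilon_jN$ and increases afterward. So the feasible choice $u_j=\varepsilon_jN$ is optimal for every realization, and it gives $\varphi(w_{-i})=\varphi(z_{-i}+\Xi_{-i})$. In $w_i$, the cost decreases on $(-\infty,0]$ and increases on $[x,\infty)$. We may therefore restrict $u_i$ to $[0,x]\cap\mathbb F$, all of which is feasible.

On $(0,x)$, we have $\partial_{w_i}f=\varphi(w_{-i})+\delta(w_i-\eta/2)$. Thus moving $u_i$ from $0$ to $r$ changes the expected cost by $J_z(r)$. The cost at $u_i=0$ does not depend on $x\ge0$ and equals $g(0,z)$. This proves (10). ∎

## Appendix B. A Comparison with Earlier Transformations

The first example shows that tail monotonicity is strictly weaker than regression dependence.

**Example 1.** Let $Y_0$ and $Y_1$ be independent and uniform on $\{1,2\}$ and $\{0,2\}$, respectively. By Proposition 1(b), $\Xi=(Y_0\wedge Y_1,Y_0)$ is positively tail monotone. However, $P(\Xi_2=2\mid\Xi_1=r)$ equals $1/2$, $0$, and $1$ at $r=0,1,2$. The hypothesis of Chen and Gao (2019) therefore fails.

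The second example shows that the transformation need not be exact under the hypotheses of Theorem 3.

**Example 2.** Let $\Xi_1=\Xi_2=Y$ be uniform on $[0,2]$. Condition (R) holds with one group by Proposition 2(a). Take $z=0$ and the $L^\natural$-convex cost

$$f(w)=w_1+2(w_2-w_1-1)^+-2w_2\quad\text{on }[0,2]^2,$$

with $f=\infty$ elsewhere. Since $f$ decreases in $w_2$ on its domain, $u_2=2$ is optimal. For $u_1=r\in[0,2]$, the expected cost is

$$r-\frac{r^2}4+\frac{((1-r)^+)^2}2-2,$$

whose minimum is $-3/2$, at $r=0$. In (8) with $u=(2,2)$, take $v_1(t)=(t-1)^+$ and $v_2(t)=t$ on $[0,2]$, extended by the identity to the left and by constants to the right. This choice is feasible and costs $-7/4$. Hence (8) fails. The transformed problem of Chen et al. (2018) has a larger feasible set, so it has a gap as well.
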